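\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newcommand{\forcing}{\textsc{ForcingBalance}\xspace}
\newcommand{\gafs}{\textsc{GAFS-MAX}\xspace}
\newcommand{\D}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\wb}{\overline}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Regret Analysis for Trading off Rewards and Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner may be asked both to collect reward and to estimate the mean of every arm. Erraqabi, Lazaric, Valko, Brunskill, and Liu designed \forcing for this task and stated a three-phase regret bound that ends in the rate $\wt O(n^{-1/2})$. Their proof uses eight lemmas. In this paper, we give a proof from two elementary lemmas, by looking at the last pull of each arm. It yields the final-phase bound in full, with smaller constants and no dependence on the parameter $\lambda_{\min}$. The bounds stated for the two transient phases cannot be proved as they stand, and we give counterexamples to both. We prove the second under a condition that the original argument uses implicitly, and we give unconditional replacements for both, with the same rates in $n$.
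\end{abstract}

\section{Introduction}\label{s:intro}

We consider a multi-armed bandit (MAB) in which the learner is scored on its average reward and on how accurately it can estimate all the means. \citet{erraqabi2017} merge these two goals into a concave function of the proportions of pulls. Their algorithm, \forcing, pulls the least sampled arm whenever that arm has fewer than $\eta\sqrt t$ samples (\textit{forcing}). Otherwise it pulls the arm that lags furthest behind the estimated optimal allocation (\textit{tracking}). Their main theorem bounds the regret by $1$, then by $\wt O(n^{-1/4})$, and finally by $\wt O(n^{-1/2})$.

The only proof of this theorem that we know is the original one. It adapts the analysis of \gafs by \citet{antos2010}, using an induction over phases for forcing and a comparison with an auxiliary process for tracking. It adds a covering argument and conversions between function values and allocations. \citet{garivier2016} study essentially the same sampling rule, called D-tracking, for best-arm identification. Other algorithms have been analyzed for related objectives. \citet{carpentier2011} obtain a simpler analysis than that of \gafs by switching to upper confidence bounds. \citet{berthet2017} prove $\wt O(1/n)$ rates for an optimistic Frank--Wolfe method on smooth, strongly convex functions of the proportions. \citet{lin2026} balance estimation error and average regret at the rate $n^{-1/3}$.

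In this paper, we show that \forcing itself has a short analysis. \textbf{1)} We prove the final-phase bound from a single inequality on the arm being pulled (Sect.~\ref{s:theory}). The only results we import are two concentration inequalities. \textbf{2)} The proof allows $\lambda_{\min}=0$, which confirms a conjecture of \citet[Remark~2]{erraqabi2017} for the final phase. It also gives the rate $\wt O(1/n)$. \textbf{3)} We show that the two transient bounds are false as stated, and we repair them (Sect.~\ref{s:transient}).

Several ingredients are borrowed. Examining an over-pulled arm at its last pull is a standard device, used for instance by \citet{carpentier2011}. Comparing optimality conditions is the usual way to perturb a maximizer \citep{bonnans2000}. From \citet{antos2010} and \citet{erraqabi2017} we keep two ideas: upper bounds on all the counts imply lower bounds, and a crude first bound can be fed back into the argument.

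\section{The Tradeoff Objective}\label{s:setting}

There are $K\ge2$ arms. Arm $i$ produces i.i.d.\ samples in $[0,1]$ with mean $\mu_i$ and standard deviation $\sigma_i\in(0,1/2]$. Given a weight $w\in[0,1)$, we set $c=(1-w)/K$ and score an allocation $\blambda$ in the simplex $\D_K$ by
\[
f(\blambda)=w\sum_{i=1}^K\lambda_i\mu_i-c\sum_{i=1}^K\frac{\sigma_i}{\sqrt{\lambda_i}}.
\]
Since $f=-\infty$ on the boundary, its maximizer $\blambda^*$ has positive entries. We write $f^*=f(\blambda^*)$ and $\ell=\lambda^*_{\min}=\min_i\lambda_i^*\le1/K$. The partial derivatives of $f$, which we call \textit{marginal gains}, take a common value $\theta$ at the optimum:
\begin{equation}\label{eq:gain}
g_i(x)=w\mu_i+\frac{c\sigma_i}{2x^{3/2}},\qquad g_1(\lambda_1^*)=\dots=g_K(\lambda_K^*)=\theta .
\end{equation}
For a parameter $\lambda_{\min}\ge0$, let $\wb\D_K=\{\blambda\in\D_K:\min_i\lambda_i\ge\lambda_{\min}\}$. The bounds involve the curvature constants
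\[
\alpha=\frac{3c\,\sigma_{\min}}4,\qquad
\beta=\frac{3c\,\sigma_{\max}}{4\lambda_{\min}^{5/2}},\qquad
\beta_*=\frac{3c\,\sigma_{\max}}{4\ell^{5/2}},
\]
where $\sigma_{\min}=\min_i\sigma_i$ and $\sigma_{\max}=\max_i\sigma_i$. The first two are those of \citet{erraqabi2017}. Differentiating \eqref{eq:gain} shows that $g_i'\le-\alpha$ on $(0,1]$. Our first lemma bounds the loss of an allocation in terms of its largest surplus over $\blambda^*$.

\begin{lemma}\label{lem:loss}
Let $\blambda\in\D_K$ have positive entries, with $\lambda_i\le\lambda_i^*+d$ for all $i$. Then
\[
f^*-f(\blambda)\le3\,\Gamma(\blambda)\,\beta_*K\ell\,d,
\qquad\text{where }\ \Gamma(\blambda)=\max\bigg\{1,\sqrt{\frac{\ell}{2\min_i\lambda_i}}\bigg\}.
\]
\end{lemma}

Finally, let $T_{i,t}$ count the pulls of arm $i$ in steps $1,\dots,t$. The empirical allocation $\wt\blambda_n\in\D_K$ has entries $T_{i,n}/n$, and the regret is $R_n=f^*-f(\wt\blambda_n)$.

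\section{The \forcing Algorithm}\label{s:algorithm}

The algorithm takes parameters $\eta$ and $\lambda_{\min}$ and acts as follows at step $t$, breaking ties arbitrarily.
\begin{itemize}
\item \textbf{Forcing.} If $\min_jT_{j,t-1}<\eta\sqrt t$, pull an arm with the smallest count.
\item \textbf{Tracking.} Otherwise, replace $\mu_j$ and $\sigma_j^2$ in $f$ by the sample mean $\wh\mu_j$ and the unbiased sample variance $\wh\sigma_j^2$. Let $\wh\blambda$ maximize the resulting function over $\wb\D_K$. Pull an arm with the largest \textit{deficit} $\wh\lambda_i-T_{i,t-1}/t$.\footnote{Dividing the counts by $t-1$ instead changes none of our arguments.}
\end{itemize}
The algorithm is well defined exactly when $\eta>(K+1)^{-1/2}$, which we assume throughout. In that case every arm has at least two samples at every tracking step, whereas for smaller $\eta$ the sample variances at step $K+1$ are $0/0$.\footnote{If one assigns any value in $[0,1]$ to the one-sample $\wh\sigma_j$, then Prop.~\ref{prop:conf} is trivial for $s=1$, and Thm.~\ref{thm:regret} holds for all $\eta\in(0,21]$ with the same proof. Cor.~\ref{cor:original} then holds as written for $\eta\ge K^{-5}$, and with $C=4^8/\eta^2$ for smaller $\eta$.}

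\textbf{Two properties of tracking.} The deficits have a nonnegative sum, so the arm $i$ pulled at a tracking step satisfies
\begin{equation}\label{eq:track}
T_{i,t-1}\le t\,\wh\lambda_i .
\end{equation}
Next, let $\wh g_j$ be $g_j$ with $\wh\mu_j,\wh\sigma_j$ in place of $\mu_j,\sigma_j$. This function is nonincreasing. If $\wh\lambda_i>\lambda_{\min}$, moving a little mass from $i$ to any other arm is feasible and cannot improve the estimated objective. Hence\footnote{When $\lambda_{\min}=0$, we can have $\wh\lambda_j=0$ only if $\wh\sigma_j=0$. Arm $j$ then has no error term, and $\wh g_j$ is the constant $w\wh\mu_j$ on $[0,1]$.}
\begin{equation}\label{eq:exchange}
\wh\lambda_i>\lambda_{\min}\quad\Longrightarrow\quad\wh g_i(\wh\lambda_i)\ge\wh g_j(\wh\lambda_j)\ \text{ for all }j .
\end{equation}

\section{Theoretical Guarantees}\label{s:theory}

Fix $\delta\in(0,1)$, and let $\delta_n=\delta/(4Kn(n+1))$ and $L_n=\log(1/\delta_n)$. Probability enters the regret analysis only through the following event.

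\begin{proposition}\label{prop:conf}
There is an event $\calE$ of probability at least $1-\delta$ on which, for every arm $j$ and all $2\le s\le n$, the estimates from the first $s$ samples of arm $j$ satisfy
$|\wh\mu_j-\mu_j|\le\sqrt{L_n/s}$ and $|\wh\sigma_j-\sigma_j|\le2\sqrt{L_n/s}$.
\end{proposition}

We work under the assumption of \citet{erraqabi2017}, which is vacuous when $\lambda_{\min}=0$.

\begin{assumption}\label{asm}
$\lambda_{\min}\le\ell$.
\end{assumption}

The next lemma is the core of the analysis. It says that an arm is pulled only when it is not far ahead of its optimal share.

\begin{lemma}\label{lem:pull}
Let Asm.~\ref{asm} hold and let $\eta\le21$. Fix $n$ and define
\[
A=\frac{2\sqrt{L_n}}{\alpha K\ell^{3/2}},\qquad S_t=\max\Big\{\eta\sqrt t,\ \min_jT_{j,t-1}\Big\}.
\]
On $\calE$, the arm $i$ pulled at any step $t\le n$ satisfies $T_{i,t}\le t\lambda_i^*+2At/\sqrt{S_t}$.
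\end{lemma}

Applying it twice at the last pull of each arm gives the regret bound.

\begin{theorem}\label{thm:regret}
Let Asm.~\ref{asm} hold and let $\eta\le21$. On $\calE$, and thus with probability at least $1-\delta$, \forcing satisfies, for all $n\ge K$,
\begin{equation}\label{eq:slow}
R_n\le12\,\Gamma(\wt\blambda_n)\,\frac{\beta_*}\alpha\sqrt{\frac{L_n}{\eta\,\ell}}\;n^{-1/4}.
\end{equation}
If moreover $n\ge n_1:=4^8L_n^2/(\eta^2\alpha^4\ell^{10})$, then $\Gamma(\wt\blambda_n)=1$ and
\begin{equation}\label{eq:fast}
R_n\le24\,\frac{\beta_*}\alpha\,\frac{\sqrt{L_n}}{\ell}\;n^{-1/2}.
\end{equation}
\end{theorem}

For comparison, Thm.~1 of \citet{erraqabi2017} assumes in addition that $\lambda_{\min}>0$ and states that, with probability $1-\delta$,
\begin{align}
R_n&\le1&&\text{if }n\le n_0,\tag{P1}\label{P1}\\
R_n&\le43K^{5/2}\frac\beta\alpha\sqrt{\frac{\log(2/\delta_n)}{\eta\lambda_{\min}}}\;n^{-1/4}&&\text{if }n_0<n\le n_2,\tag{P2}\label{P2}\\
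R_n&\le153K^{5/2}\frac\beta\alpha\sqrt{\frac{\log(2/\delta_n)}{\lambda_{\min}\,\ell}}\;n^{-1/2}&&\text{if }n>n_2.\tag{P3}\label{P3}
\end{align}
Here $n_0=K(K\eta^2+\eta\sqrt K+1)$ and $n_2=CK^{10}L_n^2/(\alpha^4\ell^8\lambda_{\min}^2)$, and their proof takes $C=4^8$. Since $n_1$ and $n_2$ contain $L_n$, conditions such as $n>n_2$ are read as inequalities in $n$.

\begin{corollary}\label{cor:original}
Let $0<\lambda_{\min}\le\ell$ and $\eta\le21$. On $\calE$, \eqref{P3} holds with $C=4^8$. The inequality in \eqref{P2} holds for every $n\ge n_1$. It also holds for every $n$ with $\min_i\wt\lambda_{i,n}\ge\lambda_{\min}/(18K^5)$, and in particular whenever $\wt\blambda_n\in\wb\D_K$.
\end{corollary}

\textbf{Remark 1 (the condition in the second phase).} Step~5 of the original proof applies to $\wt\blambda_n$ a smoothness lemma that is valid on $\wb\D_K$. However, the algorithm confines only $\wh\blambda$ to that set. Cor.~\ref{cor:original} makes this condition explicit and weakens it. We show in Sect.~\ref{s:transient} that it cannot be dropped.

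\textbf{Remark 2 (dependence on the parameters and on $n$).} The bounds of Thm.~\ref{thm:regret} save the factor $K^{5/2}$ and do not contain $\lambda_{\min}$. The algorithm can therefore run on the full simplex, with no prior knowledge of $\ell$. A Taylor expansion at the end of the proof (App.~\ref{app:supp}) also gives, on $\calE$,
\begin{equation}\label{eq:faster}
R_n\le66\,\frac{\beta_*}{\alpha^2\ell^4}\,\frac{L_n}n\qquad\text{for }n\ge n_1 .
\end{equation}

\textbf{Remark 3 (proof).} The complete proof is in Apps.~\ref{app:lemmas} and~\ref{app:theorem}. Three observations make it short.
\begin{itemize}
\item Estimates are used only at tracking steps, where the algorithm has just checked that every arm has $\eta\sqrt t$ samples. This removes the analysis of forcing (Lem.~6 and Cor.~2 of the original).
\item A count does not change after the last pull of its arm. This removes the auxiliary process, the comparison lemma of \citet{antos2010}, and the side condition they need (Lems.~7 and~8).
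\item We need only an upper bound on $\wh\lambda_i-\lambda_i^*$, and comparing two marginal gains provides it. This removes the uniform approximation of $f$ and the conversion of values into allocations (Lems.~2, 3, 5 and Cor.~1).
\end{itemize}

\section{The Transient Phases}\label{s:transient}

This section explains why we do not prove \eqref{P1} and \eqref{P2} as stated. It is not used in the proof of Thm.~\ref{thm:regret} or Cor.~\ref{cor:original}, and its proofs are in App.~\ref{app:supp}.

\begin{proposition}\label{prop:false}
\textup{(a)} \eqref{P1} is false. We have $R_n=\infty$ for $n<K$, and for every even $K$ there is an instance with $R_K\ge\sqrt K/60$.

\textup{(b)} \eqref{P2} is false, whatever positive constants replace $43$ and $C$. For $K=60$ and $\eta=1$, there are an instance satisfying Asm.~\ref{asm}, a level $\delta$, and a horizon $n_0<n\le n_2$ for which it fails with probability at least $2\delta$.
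\end{proposition}

In (b), ever better arms are discovered one after another. Tracking is always busy catching up on a recent discovery, so one arm receives only forced pulls although its target is $\lambda_{\min}$. The rates in $n$ of both phases nevertheless survive, with different factors.

\begin{proposition}\label{prop:repair}
Let Asm.~\ref{asm} hold and let $\eta\le21$. Then $R_n\le\sqrt K$ for $K\le n\le n_0$. On $\calE$, for all $n>n_0$,
\[
R_n\le192\,\frac{\beta_*}{\alpha^2}\,\frac{L_n}{\eta^{3/2}\ell^{5/2}}\;n^{-1/4}.
\]
\end{proposition}

\section{Conclusions}

We derived the regret guarantee of \forcing from one inequality on the arm being pulled, and we corrected its two transient bounds. Two questions remain. \textbf{1)} Our counterexample to \eqref{P2} uses a very small $\delta$, and we do not know whether \eqref{P2} holds at a fixed confidence level. \textbf{2)} We have not tried to optimize the powers of $\ell$, and the right dependence on $\ell$ is left open.

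\appendix

\section{Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
For $s\ge2$ i.i.d.\ samples in $[0,1]$ and $\gamma\in(0,1)$, each of the inequalities
\[
|\wh\mu-\mu|\le\sqrt{\frac{\log(1/\gamma)}{2s}},\qquad
|\wh\sigma-\sigma|\le\sqrt{\frac{2\log(1/\gamma)}{s-1}}
\]
fails with probability at most $2\gamma$, by \citet{hoeffding1963} and \citet[Thm.~10]{maurer2009} respectively. Take $\gamma=\delta_s$ and use $\sum_s4K\delta_s\le\delta$, $s-1\ge s/2$, and $L_s\le L_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Let $\Delta_i=\lambda_i-\lambda_i^*$ and $m=\min_i\lambda_i$. The $\Delta_i$ sum to zero, so their positive and negative parts satisfy $\sum_i\Delta_i^-=\sum_i\Delta_i^+\le Kd$. Eliminating $w\mu_i$ with \eqref{eq:gain} gives
\[
f^*-f(\blambda)
=c\sum_i\sigma_i\bigg(\frac{\Delta_i}{2(\lambda_i^*)^{3/2}}-\frac{\Delta_i}{\sqrt{\lambda_i\lambda_i^*}\,\big(\sqrt{\lambda_i}+\sqrt{\lambda_i^*}\big)}\bigg)
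\le c\,\sigma_{\max}Kd\bigg(\frac1{2\ell^{3/2}}+\frac1{\ell\sqrt m}\bigg).
\]
The right side equals $\frac43\big(\frac12+\sqrt{\ell/m}\big)\beta_*K\ell d$, and $\frac43\big(\frac12+\sqrt2\,\Gamma(\blambda)\big)\le3\,\Gamma(\blambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pull}]
Since $\alpha K\le3/8$, $\ell\le1/2$, and $L_n\ge\log16$, we have $A\ge22$.

\textbf{Forcing.} Here $S_t=\eta\sqrt t$ and $T_{i,t}\le\min\{t,\eta\sqrt t+1\}$. Thus $T_{i,t}^2S_t\le t\cdot22\sqrt t\cdot21\sqrt t\le A^2t^2$, which suffices.

\textbf{Tracking.} Here $S_t=\min_jT_{j,t-1}$. By Prop.~\ref{prop:conf} and $K\ell^{3/2}\le1$, for every arm $j$ and every $x\ge\ell$,
\[
|\wh g_j(x)-g_j(x)|\le\Big(w+\frac{1-w}{K\ell^{3/2}}\Big)\sqrt{\frac{L_n}{S_t}}\le\frac{\alpha A}{2\sqrt{S_t}}=:\varepsilon .
\]
Suppose that $\wh\lambda_i>\lambda_i^*$. Then $\wh\lambda_i>\ell\ge\lambda_{\min}$, and some arm $j$ has $\wh\lambda_j<\lambda_j^*$. By \eqref{eq:exchange}, the monotonicity of $\wh g_j$, and \eqref{eq:gain},
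\[
g_i(\wh\lambda_i)+\varepsilon\ \ge\ \wh g_i(\wh\lambda_i)\ \ge\ \wh g_j(\wh\lambda_j)\ \ge\ \wh g_j(\lambda_j^*)\ \ge\ g_j(\lambda_j^*)-\varepsilon\ =\ g_i(\lambda_i^*)-\varepsilon .
\]
Since $g_i'\le-\alpha$, we get $\wh\lambda_i\le\lambda_i^*+2\varepsilon/\alpha=\lambda_i^*+A/\sqrt{S_t}$. This is also true when $\wh\lambda_i\le\lambda_i^*$. By \eqref{eq:track}, $T_{i,t}\le t\lambda_i^*+At/\sqrt{S_t}+1$, and $1\le At/\sqrt{S_t}$ because $S_t\le t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:theorem}

\textbf{Sketch of the proof.} We first use Lem.~\ref{lem:pull} with $S_t\ge\eta\sqrt t$. For $n\ge n_1$, the result shows that $S_t\ge n\ell/4$ throughout the second half of the run, and we use the lemma again.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix $n\ge K$, work on $\calE$, and let $B=2An^{3/4}/\sqrt\eta\ge1$.

\textbf{Step 1 (last pull).} Let $t\le n$. We apply Lem.~\ref{lem:pull} at the last step $s\le t$ that pulls arm $i$, where $2As/\sqrt{S_s}\le2As^{3/4}/\sqrt\eta\le B$. If there is no such step, then $T_{i,t}=0$. In both cases,
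\begin{equation}\label{eq:upper}
T_{i,t}\le t\lambda_i^*+B\qquad\text{for all $i$ and all $t\le n$.}
\end{equation}
Lem.~\ref{lem:loss} with $d=B/n$ now gives \eqref{eq:slow}.

\textbf{Step 2 (linear counts).} The condition $n\ge n_1$ is equivalent to $KB\le n\ell/4$. Summing \eqref{eq:upper} over $i\ne j$ gives $T_{j,t}\ge t\ell-(K-1)B$ for all $j$ and all $t\le n$. Hence $\wt\lambda_{j,n}\ge3\ell/4$, so that $\Gamma(\wt\blambda_n)=1$. Moreover,
\[
S_t\ge(t-1)\ell-(K-1)B\ge t\ell-KB\ge n\ell/4\qquad\text{for }n/2<t\le n .
\]

\textbf{Step 3 (last pull again).} Let $t\le n$ be the last step that pulls arm $i$. If $t\le n/2$, then \eqref{eq:upper} gives $T_{i,n}\le n\lambda_i^*/2+B\le n\lambda_i^*$. Otherwise, Lem.~\ref{lem:pull} and Step~2 give $T_{i,n}\le n\lambda_i^*+4A\sqrt{n/\ell}$. Lem.~\ref{lem:loss} with $d=4A/\sqrt{n\ell}$ gives \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
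Since $\lambda_{\min}\le\ell$ and $\eta^{-2}<K+1\le K^{10}$, we have $\beta_*\le\beta$ and $n_1\le n_2$. Thus \eqref{eq:fast} implies \eqref{P3}. Under either condition given for \eqref{P2}, we have $\Gamma(\wt\blambda_n)\le3K^{5/2}\sqrt{\ell/\lambda_{\min}}$. Then \eqref{eq:slow} implies the inequality in \eqref{P2}, with $36$ in place of $43$.
\end{proof}

\section{Supplementary Results}\label{app:supp}

\begin{proof}[Proof of \eqref{eq:faster}]
Let $\Delta=\wt\blambda_n-\blambda^*$ and $d=4A/\sqrt{n\ell}$. At most $K-1$ entries of $\Delta$ are positive, and by Step~3 each is at most $d$. So $\|\Delta\|_2^2\le(K-1)d^2+(K-1)^2d^2\le K^2d^2=64L_n/(\alpha^2\ell^4n)$. By Step~2, all coordinates are at least $3\ell/4$ on the segment from $\blambda^*$ to $\wt\blambda_n$. The linear term in Taylor's formula vanishes by \eqref{eq:gain}, so $R_n\le\frac12(4/3)^{5/2}\beta_*\|\Delta\|_2^2$. Finally, $32(4/3)^{5/2}\le66$.
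\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}(a)]
For $n<K$, some arm has no pulls and $R_n=\infty$. At $n=K\le n_0$, the empirical allocation is uniform. Take $w=1/2$ and let arm $i$ be uniform on $\{\frac12-\sigma_i,\frac12+\sigma_i\}$, with $\sigma_i=1/2$ for half of the arms and $\sigma_i=1/16$ for the others. Comparing with the allocation that gives these arms $8/(5K)$ and $2/(5K)$ respectively, we get
$R_K\ge\frac12\big(\frac9{32}-\frac{5\sqrt{10}}{64}\big)\sqrt K\ge\sqrt K/60$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}(b)]
Let $K=60$ and $\eta=1$, and let $N$ be a large integer. Constants in $O$, $\Omega$, and $\Theta$ do not depend on $N$.

\textbf{Step 1 (instance).} Arm $k$ is uniform on $\{0,a_k\}$, where $a_k=7^{k-K}$. Set $w=1-N^{-9}$, $\lambda_{\min}=\ell$, and $n=N^{2K}$. In \eqref{eq:gain} we have $\theta\ge w\mu_K$, and $\theta=O(1)$ because some $\lambda_j^*$ is at least $1/K$. For $i<K$ it follows that $\theta-w\mu_i=\Theta(1)$, so $\lambda_i^*=\Theta(c^{2/3})$. Thus $\ell=\Theta(N^{-6})$.

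\textbf{Step 2 (event).} Let $z_1=0$ and $z_k=N^k$ for $k\ge2$. Let $F$ be the event that, for every arm $k$, the first $z_k$ samples are zero and, for every $s\ge1$, at least $s/3$ of the next $s$ samples are nonzero. A random walk with equally likely steps $2/3$ and $-1/3$ has positive drift, so it stays nonnegative with some probability $p>0$. Hence $\mathbb P(F)=p^K2^{-\sum_kz_k}$. We set $\delta=\mathbb P(F)/2$. Then $L_n=\Theta(\sqrt n)$ and $n_2=\Theta(nN^{60})$, so $n_0<n\le n_2$ for large $N$. From now on we work on $F$.

\textbf{Step 3 (dormant arms).} Call an arm $k\ge2$ \textit{dormant} at step $t$ if $T_{k,t-1}\le N^k$. At a tracking step, a dormant arm has $\wh g_k=0$, while $\wh g_1>0$. By \eqref{eq:exchange}, its target is $\wh\lambda_k=\ell$. Moreover, for $k\ge2$,
\begin{equation}\label{eq:dormant}
\text{if no tracking step $t\le N^{2k}$ pulls a dormant arm, then $T_{i,N^{2k}}\le N^k$ for all $i\ge k$.}
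\end{equation}
Indeed, an arm $i\ge k$ with exactly $N^k$ samples is dormant, and it cannot be forced at a step $t\le N^{2k}$.

\textbf{Step 4 (tracking never pulls a dormant arm).} Suppose that $t\le n$ is the first tracking step to pull a dormant arm $j$. By \eqref{eq:track}, $\sqrt t\le T_{j,t-1}\le t\ell$, so $t\ge\ell^{-2}\ge N^{10}$ for large $N$. Choose $k$ with $N^{2k}\le t<N^{2k+2}$, so that $5\le k\le K$. The largest deficit is that of $j$ and is at most $\ell$. The deficits have a nonnegative sum, so each is at least $-K\ell$, that is,
\[
T_{i,t-1}\le t\,(\wh\lambda_i+K\ell)\qquad\text{for all }i .
\]
Arm $k-1$ has at least $\sqrt t\ge2z_{k-1}$ samples, so $\wh\mu_{k-1}\ge a_{k-1}/6$. Every arm $i\le k-2$ has $\wh\mu_i\le a_{k-1}/7$. By \eqref{eq:exchange}, either $\wh\lambda_i=\ell$ or $c\,\wh\sigma_i/(2\wh\lambda_i^{3/2})\ge wa_{k-1}/42$. In both cases $\wh\lambda_i=O(N^{-6})$. So arms $1,\dots,k-2$ have $O(tN^{-6})=O(N^{2k-4})$ pulls in total before step $t$. However, \eqref{eq:dormant} applied to $k-1$ shows that they already had at least $N^{2k-2}-KN^{k-1}$ pulls at step $N^{2k-2}<t$. This is a contradiction for large $N$.

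\textbf{Step 5 (regret).} By Step~4 and \eqref{eq:dormant} with $k=K$, we have $T_{K,n}\le\sqrt n$. Hence $f(\wt\blambda_n)\le1-c\,\sigma_Kn^{1/4}$, while the uniform allocation shows that $f^*\ge-\sqrt K$. Therefore $R_n=\Omega(N^{-9}N^{30})=\Omega(N^{21})$ on $F$, an event of probability $2\delta$. The right side of \eqref{P2} is $O(\ell^{-3}\sqrt{L_n}\,n^{-1/4})=O(N^{18})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Let $n\ge K$ and $M=\min_iT_{i,n}\ge1$. Let $t\le n$ be the last tracking step, with $t=0$ if there is none. After step $t$, all counts are at least $\eta\sqrt t$, and any $K$ consecutive forcing steps raise the smallest count by at least one. Thus $M\ge\eta\sqrt t+\lfloor(n-t)/K\rfloor$. By concavity in $t$,
\[
2M\ge M+1\ge\eta\sqrt t+\frac{n-t}K\ge\min\Big\{\frac nK,\ \eta\sqrt n\Big\}.
\]
So $m=\min_i\wt\lambda_{i,n}$ satisfies $1/m\le2\max\{K,\sqrt n/\eta\}$.

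If $n\le n_0$, then $n\le(K\eta+\sqrt K)^2$, so $\sqrt n/\eta\le K+\sqrt{K(K+1)}\le2K+\frac12$ and $1/m\le4K+1$. Since $\sigma_i\le1/2$ and $\lambda_i^*\le1$, we obtain $R_n\le w+\frac{1-w}2\big(\sqrt{4K+1}-1\big)\le\sqrt K$.

If $n_0<n<n_1$, then $\sqrt n/\eta>K$, so $\ell/(2m)\le\ell\sqrt{n_1}/\eta=G^2$, where $G=16\sqrt{L_n}/(\eta\alpha\ell^2)\ge1$. If $n\ge n_1$, then $\Gamma(\wt\blambda_n)=1$ on $\calE$. In both cases $\Gamma(\wt\blambda_n)\le G$, and \eqref{eq:slow} gives the claim.
\end{proof}

\end{document}
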